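\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EG}{\mathbb{E}^{\Gamma}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\pr}{\mathfrak{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Switching among Optimal Consumption--Investment Plans under Imprecise Risk Aversion:\\ A Sharp Worst-Case Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under incomplete preferences Merton's problem has many optimal plans, and \cite[Xia, 2023]{X} suggests that the investor may move among them as time passes. We ask how much such moves can cost. Let the investor's tastes be all utility functions with relative risk aversion in $[p_-,p_+]$, and let her re-optimize any finite number of times. Consider the complete Brownian markets whose discount-adjusted state price density varies by a factor of at most $L$. Her worst-case certainty equivalent at constant risk aversion $p$, over these markets and all such policies, is positive if and only if $(p-1)(1/p_--1/p_+)\log L<4$. Behind this threshold is a martingale inequality whose critical exponent is determined by the magnitude, in the sense of metric geometry, of a compact subset of the line. For terminal wealth and $p_->1$, we also construct a market with a lognormal terminal state price density in which switching among power-utility portfolios drives the certainty equivalent of every taste to zero, however short the interval. A sharp threshold is obtained as well for Xia's model of time-varying attention.
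\end{abstract}

\section{Introduction}

An investor (she) with imprecise tastes evaluates a plan by a whole family of utility functions. The martingale method of \cite[Xia, 2023]{X} gives her one optimal plan for each weighting of this family. A stated reason for computing all these plans is that she may wish to change the weighting over time \cite[Xia, 2023, Sect.~1 and 7]{X}. Suppose that she does so, each time solving the remaining problem with her current wealth. The plan in force is then optimal at every moment. Does this guarantee anything about the consumption she ends up with?

A two-state illustration shows what can go wrong. Let the states be equally likely, let prices be expectations, and suppose that each of two funds pays in one state only. News comes in rounds. First state 1, if true, is announced with probability $\epsilon$, and then the same is done for state 2. The investor always holds the fund of the state being inspected. A round is silent with probability $1-\epsilon$. After a silent round prices are back where they started, but her wealth has been multiplied by
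\[
\frac{(1-\epsilon)/(2-\epsilon)}{1/2}\cdot\frac{1/2}{1/(2-\epsilon)}=1-\epsilon .
\]
Thus $m$ silent rounds contribute $(1-\epsilon)^{(2-p)m}$ to the moment $\E[X^{1-p}]$ of wealth, which explodes when risk aversion $p$ exceeds 2.

Actual optimal plans are much closer to each other than these two funds, but there are infinitely many of them, and there may be infinitely many states. We determine the net effect exactly. Say that a taste is \emph{ruined} if revisions can make its certainty equivalent arbitrarily small. The main contributions are the following.

\begin{itemize}
\item We find all negative moments that stay bounded, over all filtrations, under switching among payoffs whose logarithms are 1-Lipschitz functions of a factor with values in a compact set $A\subset\R$. The moment of order $-\kappa$ is bounded exactly when $\kappa(|A|-1)<1$, where $|A|$ is the magnitude of $A$ (Theorems \ref{t:upper} and \ref{t:lower}).
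\item For the class of all tastes with risk aversion in $[p_-,p_+]$, and complete markets whose discount-adjusted state price density varies by a factor of at most $L$, ruin at constant risk aversion $p$ is possible exactly when
\begin{equation}\label{e:main}
p\geq1+\frac4\Delta,\qquad \Delta:=\Big(\frac1{p_-}-\frac1{p_+}\Big)\log L
\end{equation}
(Theorem \ref{t:main}).
\item For terminal wealth and $p_->1$, every law of the log state price density that is integrable and unbounded is compatible with the ruin of all tastes at once (Theorem \ref{t:law}).
\item For the two-good model with time-varying attention in a Black--Scholes market, we find the exact range of attention at which ruin becomes possible (Corollary \ref{c:att}).
\end{itemize}

\subsection{Literature review}

Expected multi-utility goes back to \cite[Aumann, 1962]{A} and \cite[Dubra et al., 2004]{DMO}, and orderings defined by bounds on risk aversion to \cite[Meyer, 1977]{Me}. Portfolio problems with several utility functions are treated in \cite[Hamel and Wang, 2017]{HW} and \cite[Rudloff and Ulus, 2021]{RU}. Our starting point is \cite[Xia, 2023]{X}, where each plan is computed for a weighting fixed at time zero.

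It is well known that a sequence of undominated choices can be dominated; see \cite[Mandler, 2005]{Ma}. The investor here is the naive re-planner of \cite[Strotz, 1955]{St}. The weights that keep a multi-criteria plan consistent are studied in \cite[Kov\'a\v{c}ov\'a and Rudloff, 2021]{KR}, and the optimal response to one foreseen change of risk aversion in \cite[Huang et al., 2026]{H}. The closest question is that of \cite[Dybvig, 1988]{Dy}, who computes the cost of particular inefficient strategies in a given market. We are not aware of an earlier worst-case threshold for switching among optimal plans.

Mathematically, switching funds amounts to pasting probability measures, as in \cite[Epstein and Schneider, 2003]{ES} and \cite[Delbaen, 2006]{De}. For finitely many continuous funds with bounded ratios, BMO theory (\cite[Kazamaki, 1994]{K}) gives some finite negative moment. That argument neither identifies the exponent nor is uniform in the number of funds. Our upper bound follows the special-function method of \cite[Burkholder, 1984]{B}, with a function that appears to be new. Magnitude is due to \cite[Leinster, 2013]{L}, and its formulas on the line are from \cite[Leinster and Willerton, 2013]{LW}. The lower bound uses conclusive-news signals, familiar from \cite[Che and Mierendorff, 2019]{CM}, and a sum of the type introduced in \cite[Shtarkov, 1987]{Sh}.

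\subsection{Revision under incomplete preferences}

Three examples accompany the general results. In \textbf{Example 1} the investor uses power utility only, and the threshold is bracketed between two explicit values. In \textbf{Example 2} two markets have the same static problem, yet revisions have bounded cost in one and unbounded cost in the other. In \textbf{Example 3} risk aversion is precise, and the optimal plans differ in how they provide for a foreseen change in attention.

Ruin here concerns expected utility and is caused by rare, very low consumption. The markets that produce it are constructed for the purpose, and no pointwise bound is imposed on their market price of risk.

\subsection{Structure of paper}

Section \ref{s:2} formulates the problem. Section \ref{s:3} gives the upper bound and Section \ref{s:4} the matching construction. Section \ref{s:5} returns to investment and treats the examples, and Section \ref{s:6} concludes. Proofs are collected in Appendix \ref{s:A}.

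\section{Problem formulation}\label{s:2}

\subsection{Market setup}

Let $(\F_t)_{t\in[0,T]}$ be an augmented Brownian filtration supporting a complete market with state price density $\xi$. Fix a subjective discount rate $\beta>0$ and put $\zeta_t:=e^{\beta t}\xi_t$.

The \emph{clock} $\Gamma$ is a probability measure on $(0,T]$. It is proportional to $e^{-\beta t}\dd t$ for consumption, equal to $\delta_T$ for terminal wealth, or proportional to $e^{-\beta t}(\dd t+\delta_T(\dd t))$ for both. Write $\EG[f]:=\E\int f_t\,\Gamma(\dd t)$. After rescaling the initial wealth $X_0>0$, the budget constraint on a plan $c$ reads $\EG[\zeta c]\leq X_0$. The best constant plan is $\bar c:=X_0/\EG[\zeta]$.

\subsection{Construction of incomplete preferences}

Fix $0<p_-<p_+$. Let $\mathfrak U$ be the class of $C^1$ functions $u$ on $(0,\infty)$ such that $u'>0$, $c^{p_-}u'(c)$ is nonincreasing and $c^{p_+}u'(c)$ is nondecreasing. These are the \emph{tastes} with relative risk aversion in $[p_-,p_+]$. The class is closed under positive mixtures, so choosing a weighting of tastes amounts to choosing an element of $\mathfrak U$.

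Two one-parameter subfamilies will be used. The \emph{power tastes} are $u_p(c)=(c^{1-p}-1)/(1-p)$ for $p\in[p_-,p_+]$, with $u_1=\log$. The \emph{threshold tastes} are given by
\[
u'(c)=\min\{(c/x)^{-p_-},(c/x)^{-p_+}\},\qquad x>0 .
\]
They describe an investor who becomes more cautious above a level $x$ that she cannot pin down.

The certainty equivalent is $\CE_u(c):=u^{-1}(\EG[u(c)])$, and we write $\CE_p$ for $\CE_{u_p}$, for any $p>0$. Each $u\in\mathfrak U$ is a concave function of $u_{p_-}$ and a convex function of $u_{p_+}$. Jensen's inequality therefore gives
\begin{equation}\label{e:pratt}
\CE_{p_+}\leq\CE_u\leq\CE_{p_-},\qquad u\in\mathfrak U .
\end{equation}

At a stopping time $\tau$, the optimal continuation plan for $u$ is $c_t=(u')^{-1}(\eta\zeta_t)$, $t>\tau$, where the $\F_\tau$-measurable multiplier $\eta$ exhausts current wealth. When its cost and utility are finite, as they will be here, it is the unique optimum by strict concavity. In particular it is undominated. Set
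\[
\frac1{\bar p}:=\frac12\Big(\frac1{p_-}+\frac1{p_+}\Big),\quad
\delta:=\frac12\Big(\frac1{p_-}-\frac1{p_+}\Big),\quad
Y:=-\delta\log\zeta,\quad
Z:=\frac{\zeta^{1-1/\bar p}}{\EG[\zeta^{1-1/\bar p}]} .
\]
A \emph{profile} is a positive function $g$ on a subset of $\R$ such that $\log g$ is 1-Lipschitz.

\begin{proposition}\label{p:prof}
The plans $(u')^{-1}(\eta\zeta)$, with $u\in\mathfrak U$ and $\eta>0$, have the form
\begin{equation}\label{e:plan}
c=\frac{X_0\,\zeta^{-1/\bar p}}{\EG[\zeta^{1-1/\bar p}]}\,g(Y)
\end{equation}
for a profile $g$. Power tastes give all positive multiples of $e^{sy}$, $|s|\leq1$. Threshold tastes give all positive multiples of the tents $e^{-|y-y_0|}$, $y_0\in\R$.
\end{proposition}

\subsection{Revision policies}

Up to a factor independent of $g$, the cost at time $\tau$ of the plan \eqref{e:plan} is
\[
\pr_\tau(g):=\E\Big[\int_{(\tau,T]}Z_t\,g(Y_t)\,\Gamma(\dd t)\Big|\F_\tau\Big].
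\]

\begin{definition}\label{d:rev}
A revision policy consists of stopping times $0=\tau_0\leq\dots\leq\tau_K=T$, for some integer $K$, and $\F_{\tau_{k-1}}$-measurable profiles $g_k$ such that
\[
\pr_0(g_1)=1,\qquad \pr_{\tau_k}(g_{k+1})=\pr_{\tau_k}(g_k),\quad 1\leq k<K .
\]
Its outcome is $G_t:=g_k(Y_t)$ for $t\in(\tau_{k-1},\tau_k]$.
\end{definition}

Realized consumption is \eqref{e:plan} with $G$ in place of $g(Y)$. It is financed by holding the portfolio of the $k$th plan on $(\tau_{k-1},\tau_k]$. A time-varying index set that restricts the tastes available at each revision only reduces the set of policies, so all our upper bounds on losses apply to it.

Definition \ref{d:rev} makes sense for any filtration with trivial $\F_0$, any probability measure $\Gamma$ on $(0,T]$, and any jointly measurable processes $Y$ and $Z>0$ with $\EG[Z]=1$, adapted or not. For a nonempty compact $A\subset\R$ and $\kappa>0$, let
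\[
\mathcal M(\kappa,A):=\sup\EG[ZG^{-\kappa}],
\]
where the supremum is over all such data with $Y\in A$ and all revision policies.

Let $(y^-_j,y^+_j)$ be the bounded components of $\R\setminus A$, and put $\vartheta_j:=\tanh\frac12(y^+_j-y^-_j)$. Define
\[
\rho_A:=\tfrac12\Big(\delta_{\min A}+\delta_{\max A}+\mathrm{Leb}|_A+\sum_j\vartheta_j(\delta_{y^-_j}+\delta_{y^+_j})\Big).
\]
Its mass is the \emph{magnitude}
\begin{equation}\label{e:mag}
|A|=1+\tfrac12\mathrm{Leb}(A)+\sum_j\vartheta_j ,
\end{equation}
usually read as the effective number of points of $A$. We need two known facts, whose short proofs are included.

\begin{proposition}\label{p:mag}
We have $\int e^{-|y-y_0|}\rho_A(\dd y)=1$ for every $y_0\in A$, and $|A'|\leq|A|$ for every nonempty finite $A'\subseteq A$.
\end{proposition}

\section{Solution I: Concavity}\label{s:3}

Suppose first that $A=\{y_1<\dots<y_n\}$. The current state prices then form a vector $\mu\in\R^n_+$, and the cost of a profile is $\ip\mu g$. We look for one function of $\mu$ whose concavity outweighs the convexity of $-\log\ip\mu g$ for all profiles at once. The smaller its degree of homogeneity, the better the resulting exponent. Put
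\[
a_j:=\sum_{l\leq j}e^{-(y_j-y_l)}\mu_l,\qquad
b_j:=\sum_{l>j}e^{-(y_l-y_{j+1})}\mu_l,\qquad
D_j:=\sum_le^{-|y_j-y_l|}\mu_l ,
\]
let $\vartheta_j=\tanh\frac12(y_{j+1}-y_j)$, and define
\begin{equation}\label{e:psi}
\Psi_A(\mu):=\frac12\log(D_1D_n)+\sum_{j=1}^{n-1}\bigg(\frac12\Big|\log\frac{D_{j+1}}{D_j}\Big|+\vartheta_j\log\min\{a_j,b_j\}\bigg).
\end{equation}
The function $e^{\Psi_A}$ is homogeneous of degree $|A|$.

\begin{theorem}\label{t:conc}
For every finite $A\subset\R$ and every profile $g$ on $A$, the function $\mu\mapsto\Psi_A(\mu)-\log\ip\mu g$ is concave on $(0,\infty)^n$.
\end{theorem}

Since $\Psi_A$ is unbounded below on the simplex, it gives no bound at the critical exponent itself. Below that exponent there is room to keep $\mu$ away from the singularity.

\begin{theorem}\label{t:upper}
Let $A\subset\R$ be compact with diameter $\Lambda$, and suppose that $\gamma:=\kappa(|A|-1)<1$. Then
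\[
\mathcal M(\kappa,A)\leq\frac{4e^{(2\kappa+3)\Lambda}}{1-\gamma}.
\]
If in addition $A$ has two points and $\kappa\geq1$, then $\mathcal M(\kappa,A)\leq|A|^{-\kappa}/(1-\gamma)$.
\end{theorem}

The bound does not depend on the number of revisions. By Fatou's lemma it extends to every limit in measure of outcomes of revision policies.

\section{Solution II: Search}\label{s:4}

We now generalize the illustration of the Introduction. For each round $m\geq1$ choose a finite Borel partition $(B_{m,j})_j$ of $A$, profiles $f_{m,j}$ on $\R$, and $\epsilon_m\in(0,1)$, with $\sum_m\epsilon_m=\infty$. List the pairs $(m,j)$ lexicographically as steps $k=1,2,\dots$, and set $t_k:=(1-2^{-k})T/2$.

Let $Y_*$ have law $\nu$ on $A$. Let $M$ be independent of $Y_*$, with
\[
\PP(M>m)=\pi_m:=\prod_{l\leq m}(1-\epsilon_l),
\]
and let $J$ be the step $(M,j)$ for which $Y_*\in B_{M,j}$. In a \emph{search}, $Y_*$ is announced at time $t_J$, and at the earlier dates $t_k$ all that is known about $(J,Y_*)$ is that $J>k$.

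The \emph{$n$th search policy} holds a multiple of $f_{m,j}$ on $(t_{k-1},t_k]$ for each step $k=(m,j)$ with $m\leq n$, and keeps the last plan until $T$. For a probability measure $\varrho$ on $A$, the \emph{score} of round $m$ is
\[
S_m:=\sum_j\frac{\ip\varrho{f_{m,j}\mathbf 1_{B_{m,j}}}}{\ip\varrho{f_{m,j}}}.
\]

\begin{lemma}\label{l:search}
Every search can be realized in the filtration of a one-dimensional Brownian motion. Suppose that $Y$ and $\log Z$ are bounded and that $(Y_t,Z_t)=(Y_*,z(Y_*))$ for $t>T/2$. Suppose also that $\Gamma$ has a bounded density on $(0,T/2]$ and charges $(T/2,T]$. Let $\varrho$ be proportional to $z\nu$, and let $\bar f$ bound all the functions $f_{m,j}/\ip\varrho{f_{m,j}}$ on $A$. Then the $n$th search policy satisfies
\begin{equation}\label{e:search}
\EG[ZG^{-\kappa}]\geq C\,\bar f^{-\kappa}\sum_{m\leq n}\epsilon_m\pi_{m-1}\pi_m^{\kappa}\exp\Big(\kappa\sum_{l<m}\epsilon_lS_l\Big),
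\end{equation}
where $C>0$ does not depend on $n$, and $C=1$ if $\Gamma=\delta_T$.
\end{lemma}

With tents, fine partitions and $\varrho=\rho_A/|A|$, the score approaches $|A|$. This matches Theorem \ref{t:upper}.

\begin{theorem}\label{t:lower}
Let $A\subset\R$ be compact and $\gamma=\kappa(|A|-1)$. If $\gamma<1$, then $\mathcal M(\kappa,A)\geq|A|^{-\kappa}/(1-\gamma)$. If $\gamma\geq1$, then $\mathcal M(\kappa,A)=\infty$.
\end{theorem}

Hence $\mathcal M(\kappa,A)$ is finite exactly when $\gamma<1$, and it is of order $1/(1-\gamma)$ as $\kappa$ approaches the critical value. For two points and $\kappa\geq1$ its value is known exactly.

\section{Optimal investment with revisions}\label{s:5}

\subsection{The threshold}

For a compact $A\subset\R$ with at least two points, let
\[
p^*(A):=\frac{|A|}{|A|-1}
\]
be the H\"older conjugate of its magnitude. An \emph{$A$-market} is a complete market in which $Y=-\delta\log\zeta$ lies in a fixed translate of $A$, $\Gamma\otimes\PP$-a.e.

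\begin{theorem}\label{t:main}
(i) If $p<p^*(A)$, there is $\varepsilon>0$, depending only on $p$, $p_\pm$ and $A$, such that $\CE_p(c)\geq\varepsilon\bar c$ for every revision policy in every $A$-market.

(ii) Suppose that $A$ is an interval or that $\Gamma=\delta_T$. Then there is an $A$-market with one risky asset, and a sequence of revision policies in it, such that $\CE_p(c^n)\to0$ for all $p\geq p^*(A)$. The policies use threshold tastes and deterministic revision dates.
\end{theorem}

By \eqref{e:pratt}, all tastes in $\mathfrak U$ are protected if $p_+<p^*(A)$. In the setting of (ii), all are ruined together if $p_-\geq p^*(A)$, and in the remaining case some are protected and others are not.

The condition $\operatorname{ess\,sup}\zeta\leq L\operatorname{ess\,inf}\zeta$ corresponds to an interval $A$ of length $\Delta/2$. Then $|A|=1+\Delta/4$, which gives \eqref{e:main}. For terminal wealth, this condition says that the best gain--loss ratio of \cite[Bernardo and Ledoit, 2000]{BL} is at most $L$.

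When $\Gamma=\delta_T$, the law of $\zeta_T$ determines the whole static problem, including its efficient frontier. Prescribing this law does not move the threshold.

\begin{theorem}\label{t:law}
Let $\Gamma=\delta_T$ and $p_->1$. Prescribe a nondegenerate law for $\zeta_T$ with $\E[\zeta_T]=1$ and $\E|\log\zeta_T|<\infty$, and let $A$ be the support of $Y_T$. In each of the following cases there is a complete market with one risky asset and this law in which the stated revision policies exist.

(i) If $A$ is compact and $p>p^*(A)$, policies using threshold tastes give $\CE_p(c^n)\to0$.

(ii) If $A$ is unbounded, policies using power tastes give $\sup_{u\in\mathfrak U}\CE_u(c^n)\to0$.
\end{theorem}

\subsection{Examples}

\textbf{Example 1. (Power tastes)}\quad Theorem \ref{t:main}(i) covers all weightings of power tastes. In the other direction two of them suffice.

\begin{corollary}\label{c:pow}
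For each of the three clocks and each $L>1$, there is a complete market with $\operatorname{ess\,sup}\zeta\leq L\operatorname{ess\,inf}\zeta$ in which alternating between the plans of $u_{p_-}$ and $u_{p_+}$ gives $\CE_p(c^n)\to0$ for all $p\geq1+\coth(\Delta/4)$.
\end{corollary}

For the power family the critical risk aversion thus lies between $1+4/\Delta$ and $1+\coth(\Delta/4)$. Take $[p_-,p_+]=[2,10]$. Every taste is protected if $L<e^{10/9}\approx3.04$, whereas $u_{10}$ can be ruined once $L\geq(5/4)^5\approx3.05$.

\medskip
\noindent\textbf{Example 2. (Lognormal state prices)}\quad Let $\Gamma=\delta_T$ and $p_->1$. Consider a Black--Scholes market with short rate $r=\beta$ and market price of risk $\theta>0$. Switching among power tastes gives wealth a volatility $v_t\in[\theta/p_+,\theta/p_-]$. By Girsanov's theorem, under an equivalent measure,
\[
\E[X_T^{1-\bar p}]=X_0^{1-\bar p}\,\tilde\E\exp\bigg((1-\bar p)\int_0^T\Big(r+\frac{\theta^2}{2\bar p}-\frac{\bar p}2\Big(v_t-\frac\theta{\bar p}\Big)^2\Big)\dd t\bigg),
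\]
with wealth in its original units. So $\CE_{\bar p}$ is at least $\exp(-\bar p\delta^2\theta^2T/2)$ times its optimal value. Theorem \ref{t:law}(ii) gives a second market, with the same law of $\zeta_T$, in which all tastes are ruined. The efficient frontier therefore does not tell whether it is safe to move along it.

\medskip
\noindent\textbf{Example 3. (Time-varying attention)}\quad We follow \cite[Xia, 2023, Ex.~2]{X}. The market is Black--Scholes, there are two goods at unit prices and no bequest, and risk aversion is a fixed $p>1$. Attention to the first good ranges over $[0,\chi_t]$. We allow any measurable adapted $\chi$ with values in $[\chi_-,\chi_+]$, where $0<\chi_-<\chi_+$. The two boundary criteria are
\[
V_0=\EG[u_p(c_2)],\qquad V_1=\EG[\chi u_p(c_1)+u_p(c_2)] .
\]
Weight $w\in[0,1]$ on $V_1$ gives the plan $c_2=h\zeta^{-1/p}$, $c_1=(w\chi)^{1/p}c_2$, with $h$ fixed by the budget. The investor foresees the variation of $\chi$, but revises $w$ at finitely many stopping times. We measure the result by $V_0$, since $V_1=-\infty$ already for the plan with $w=0$. Note that $V_1\leq V_0+\chi_+/(p-1)$.

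\begin{corollary}\label{c:att}
Let $R:=(1+\chi_+^{1/p})/(1+\chi_-^{1/p})$. If $(p-2)\sqrt R<p$, then $V_0$ is bounded below over all such processes $\chi$ and all revision policies. Otherwise there is a continuous nondecreasing $\chi$ for which $\inf V_0=-\infty$.
\end{corollary}

In particular, no bounded range of attention allows ruin when $p\leq2$. The numerical example in \cite[Xia, 2023, Sect.~6]{X} has $p=6$ and $\chi\in[1,5]$. There $R\approx1.15$, well below the critical value $9/4$.

\section{Conclusions}\label{s:6}

Holding an optimal plan at every moment guarantees a positive certainty equivalent, uniformly over $A$-markets, below an explicit level of risk aversion. For the full class $\mathfrak U$ this level is sharp for intervals, and for all compact sets in the terminal wealth problem. It is the H\"older conjugate of the effective number of states that the investor's tastes can tell apart.

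Three questions remain open. We have not determined the exact threshold for the power family alone. We do not know whether the lower bound of Theorem \ref{t:lower} is exact for general $A$ when $\kappa\geq1$. Finally, Theorem \ref{t:conc} uses the order of the line, so models with two channels of indecisiveness, such as \cite[Xia, 2023, Ex.~3]{X}, need a new argument.

\appendix
\section{Mathematical proofs}\label{s:A}

\noindent\textbf{Proposition \ref{p:prof}}
\begin{proof}
The map $\log c\mapsto-\log u'(c)$ has difference quotients in $[p_-,p_+]$. Its inverse has them in $[1/\bar p-\delta,1/\bar p+\delta]$, which gives \eqref{e:plan}. For $u_p$ the profile is a multiple of $e^{sy}$ with $s=(1/p-1/\bar p)/\delta$. For a threshold taste,
\[
(u')^{-1}(\eta\zeta)=x(\eta\zeta)^{-1/\bar p}e^{-|Y-\delta\log\eta|}.
\]
Here $\eta$ sets the center of the tent and $x$ its height.
\end{proof}

\noindent\textbf{Proposition \ref{p:mag}}
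\begin{proof}
For an interval the identity follows by integration. On a gap of length $d$, replace $\frac12\mathrm{Leb}$ by masses $\frac12\tanh(d/2)$ at the two ends. This does not change the integral for $y_0$ outside the gap, because $\tanh(d/2)(1+e^{-d})=1-e^{-d}$. Summing over the gaps proves the first assertion. The second follows from \eqref{e:mag}, since $\tanh$ is subadditive and $\tanh x\leq x$ on $\R_+$.
\end{proof}

\noindent\textbf{Theorem \ref{t:conc}}
\begin{proof}
We use the identity, valid for $\lambda\in[0,1]$,
\begin{equation}\label{e:sq}
((1-\lambda)x+\lambda v)^2-x^2=\frac\lambda{2-\lambda}v^2-\lambda(2-\lambda)\Big(x-\frac{1-\lambda}{2-\lambda}v\Big)^2 .
\end{equation}
When $j$ is fixed we write $a=a_j$, $b=b_j$, $q=e^{-(y_{j+1}-y_j)}$ and $\vartheta=\vartheta_j=(1-q)/(1+q)$. Then $D_j=a+qb$ and $D_{j+1}=qa+b$.

\emph{Step 1: the second derivative.} We have $\Psi_A=\log D_1+\sum_j\psi_j$, where
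\[
\psi_j=\vartheta\log b\quad\text{if }a\geq b,\qquad
\psi_j=\log D_{j+1}-\log D_j+\vartheta\log a\quad\text{if }a\leq b .
\]
At $a=b$ the two expressions agree, and both have gradient $(0,\vartheta/b)$ in $(a,b)$. So $\Psi_A$ is $C^1$. Along any line it is smooth except at finitely many points, and it suffices to check the second derivative at the other points.

Fix such a point and a direction. For a positive linear form $F$, let $\hat F$ be the derivative of $\log F$ in this direction, so that $(\log F)''=-\hat F^2$. Then $-\Psi_A''=\hat D_1^2+\sum_jQ_j$, where
\[
Q_j=\vartheta\hat b^2\quad\text{if }a\geq b,\qquad
Q_j=\hat D_{j+1}^2-\hat D_j^2+\vartheta\hat a^2\quad\text{if }a<b .
\]

\emph{Step 2: truncations of $g$.} Write $g_l=g(y_l)$ and put
\[
F_j:=\sum_{l\leq j}g_l\mu_l+g_j\sum_{l>j}e^{-(y_l-y_j)}\mu_l,\qquad N_j:=\max\{|\hat F_j|,|\hat D_j|\}.
\]
Then $F_1=g_1D_1$ and $F_n=\ip\mu g$. We shall prove that
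\begin{equation}\label{e:ind}
N_{j+1}^2\leq N_j^2+Q_j .
\end{equation}
Summing over $j$ gives $\hat F_n^2\leq-\Psi_A''$, which is the theorem.

Observe that
\[
D_{j+1}=qD_j+(1-q^2)b,\qquad F_{j+1}=F_j+(g_{j+1}-qg_j)b .
\]
Since $g$ is a profile, $0\leq g_{j+1}-qg_j\leq(1-q^2)g_{j+1}$ and $F_{j+1}\geq g_{j+1}D_{j+1}$. With $\lambda:=(1-q^2)b/D_{j+1}\in(0,1)$, it follows that
\[
\hat D_{j+1}=(1-\lambda)\hat D_j+\lambda\hat b,\qquad
\hat F_{j+1}=(1-\lambda')\hat F_j+\lambda'\hat b
\]
for some $\lambda'\in[0,\lambda]$. Reversing the direction does not affect \eqref{e:ind}, so assume $\hat b\geq0$. Then $N_{j+1}\leq\max\{N_j,(1-\lambda)N_j+\lambda\hat b\}$. Put $H(x):=((1-\lambda)x+\lambda\hat b)^2-x^2$. It remains to show that
\[
Q_j\geq0\qquad\text{and}\qquad Q_j\geq H(N_j).
\]

\emph{Step 3: the case $a\geq b$.} Here $D_{j+1}\geq(1+q)b$, so $\lambda\leq1-q$ and $\lambda/(2-\lambda)\leq\vartheta$. By \eqref{e:sq}, $H\leq\vartheta\hat b^2=Q_j$, and clearly $Q_j\geq0$.

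\emph{Step 4: the case $a<b$.} By symmetry, $\hat D_j=(1-\tilde\lambda)\hat D_{j+1}+\tilde\lambda\hat a$ with $\tilde\lambda=(1-q^2)a/D_j\leq1-q$. So \eqref{e:sq} gives $\hat D_j^2-\hat D_{j+1}^2\leq\vartheta\hat a^2$, that is, $Q_j\geq0$.

Next, $Q_j=H(\hat D_j)+\vartheta\hat a^2$, and $H$ is a concave parabola with its maximum at $x^*=(1-\lambda)\hat b/(2-\lambda)$. If $\hat D_j\geq x^*$, then $H(N_j)\leq H(\hat D_j)\leq Q_j$.

Suppose instead that $\hat D_j<x^*$. As $a<b$, we have $1-\lambda\leq q$, and hence
\[
\frac{1-\lambda}{2-\lambda}\leq\frac q{1+q}\leq\frac{qb}{D_j}.
\]
Together with $\hat D_j=(a\hat a+qb\hat b)/D_j$, this gives $0<x^*-\hat D_j\leq-a\hat a/D_j$. By \eqref{e:sq},
\[
H(N_j)-H(\hat D_j)\leq\lambda(2-\lambda)\frac{a^2}{D_j^2}\hat a^2
=\frac{(1-q^2)b\,(D_{j+1}+qD_j)\,a^2}{(D_jD_{j+1})^2}\,\hat a^2 .
\]
Finally, $D_{j+1}+qD_j\leq(1+q)^2b$ and $D_jD_{j+1}=(1+q)^2ab+q(a-b)^2$. The right side is therefore at most $\vartheta\hat a^2$, as required.
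\end{proof}

\noindent\textbf{Theorem \ref{t:upper}}
\begin{proof}
\emph{Step 1: reduction.} For a finite set $A'$ with $n$ points, call $\Phi$ a \emph{$C$-function} if it is continuous on $\R^n_+$, homogeneous of degree $1+\kappa$, takes values in $[1,C]$ on the simplex, and
\[
\mathcal B(\mu,g):=\Phi(\mu)\ip\mu g^{-\kappa}
\]
is log-concave in $\mu\neq0$ for each profile $g$. Set $\mathcal B(0,g)=0$. A positive log-concave function that is homogeneous of degree one is concave and superadditive, so $\mathcal B(\cdot,g)$ has both properties.

We claim that $\mathcal M(\kappa,A)\leq C$ if arbitrarily fine finite nets $A'\subseteq A$ have $C$-functions. Fix a policy. Round $Y$ to a process $Y'$ in $A'$ with $|Y'-Y|\leq h$, and define
\[
\mu^k(y):=\E\Big[\int_{(\tau_k,T]}Z_t\mathbf 1_{\{Y'_t=y\}}\Gamma(\dd t)\Big|\F_{\tau_k}\Big],\qquad y\in A'.
\]
Conditional Jensen, superadditivity and $\mathcal B(\delta_y,g)\geq g(y)^{-\kappa}$ give
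\[
\mathcal B(\mu^{k-1},g_k)\geq\E\Big[\mathcal B(\mu^k,g_k)+\int_{(\tau_{k-1},\tau_k]}Z_tg_k(Y'_t)^{-\kappa}\Gamma(\dd t)\Big|\F_{\tau_{k-1}}\Big].
\]
Rounding changes the values and costs of a profile by a factor of at most $e^h$. The budget condition thus gives $\mathcal B(\mu^k,g_{k+1})\leq e^{2\kappa h}\mathcal B(\mu^k,g_k)$ and $\mathcal B(\mu^0,g_1)\leq Ce^{\kappa h}$. Iterating, $\EG[ZG^{-\kappa}]\leq Ce^{2\kappa hK}$. Letting $h\to0$ proves the claim.

\emph{Step 2: a $C$-function for any finite $A'\subseteq A$.} Put $\ell:=2-\gamma$ and $\epsilon:=(1-\gamma)e^{-\Lambda}/4$. By Proposition \ref{p:mag} and the concavity of $\tanh$, the dilated set satisfies $\kappa(|\ell A'|-1)\leq\ell\gamma\leq1$. Let $e_1,\dots,e_n$ be the standard basis, and write $g_l$ for the value of a profile $g$ at the $l$th point of $A'$. Define
\[
\tilde\mu:=(1-2\epsilon)\mu+\epsilon\ip\mu1(e_1+e_n),\qquad
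\tilde g:=\frac{g-\epsilon(g_1+g_n)}{1-2\epsilon}.
\]
Then $\ip{\tilde\mu}{\tilde g}=\ip\mu g$. The constant subtracted from $g$ is at most
\[
2\epsilon e^\Lambda\min g\leq(1-1/\ell)\min g .
\]
Subtracting it enlarges differences of $\log g$ by a factor of at most $\ell$. Hence $\tilde g$ is a profile on $\ell A'$. By Theorem \ref{t:conc} and continuity,
\[
\Phi(\mu):=\ip\mu1^{1-\kappa(|\ell A'|-1)}\exp\big(\kappa\Psi_{\ell A'}(\tilde\mu)\big)
\]
has the required homogeneity and log-concavity.

If $\mu$ is in the simplex, so is $\tilde\mu$. The quantities in \eqref{e:psi}, computed for $\tilde\mu$ on $\ell A'$, then satisfy
\[
e^{-2\Lambda}\leq D_1D_n\leq1,\qquad
\sum_j\Big|\log\frac{D_{j+1}}{D_j}\Big|\leq2\Lambda,\qquad
\epsilon e^{-2\Lambda}\leq\min\{a_j,b_j\}\leq1,
\]
where the first lower bound is the Cauchy--Schwarz inequality. The oscillation of $\log\Phi$ on the simplex is therefore at most $2\kappa\Lambda+2\Lambda+\log(1/\epsilon)$. So a multiple of $\Phi$ is a $C$-function with $C=4e^{(2\kappa+3)\Lambda}/(1-\gamma)$.

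\emph{Step 3: two points and $\kappa\geq1$.} Write $\mu=(a,b)$ and $\vartheta=|A|-1$, so that $\gamma=\kappa\vartheta\geq\vartheta$. Take
\[
\Phi:=(a+b+\vartheta|a-b|)^\kappa(a+b-\gamma|a-b|).
\]
This is $C^1$ across $a=b$, because $\gamma=\kappa\vartheta$. On the simplex it decreases in $|a-b|$ from 1 to $|A|^\kappa(1-\gamma)$.

Put $E_s:=a+b+s(a-b)$. Each $\ip\mu g$ is a multiple of some $E_s$ with $|s|\leq\vartheta$. By symmetry consider $a\leq b$, where $\Phi=E_{-\vartheta}^\kappa E_\gamma$. We have $E_s=(1-\alpha)E_{-\vartheta}+\alpha E_\gamma$ with $\alpha=(s+\vartheta)/(\gamma+\vartheta)\leq2/(1+\kappa)$. As $E_\gamma\leq E_s$, it follows that $\hat E_s=(1-\lambda)\hat E_{-\vartheta}+\lambda\hat E_\gamma$ with $0\leq\lambda\leq2/(1+\kappa)$. Now \eqref{e:sq} gives $\hat E_s^2\leq\hat E_{-\vartheta}^2+\hat E_\gamma^2/\kappa$, which is the required log-concavity.
\end{proof}

\noindent\textbf{Lemma \ref{l:search}}
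\begin{proof}
The Brownian increments over the intervals $[t_{k-1},t_k]$ provide independent uniform variables. On $\{J\geq k\}$ use the $k$th of them to decide, with the prescribed conditional law, whether $J=k$ and, if so, the value of $Y_*$. Since $\pi_m\to0$, we have $J<\infty$ a.s. This realizes the search.

Index the cells, profiles and probabilities by steps, as $B^k$, $f^k$ and $\epsilon^k$. Define $\varrho_0:=\varrho$ and $\varrho_k:=(1-\epsilon^k\mathbf 1_{B^k})\varrho_{k-1}$. On $\{J>k\}$, Bayes' rule shows that $\E[z(Y_*)f(Y_*)|\F_{t_k}]$ is proportional to $\ip{\varrho_k}f$, with a factor independent of $f$. The policy holds $g_k=h_kf^k$, where
\begin{equation}\label{e:mult}
h_1=1/\pr_0(f^1),\qquad h_{k+1}=h_k\,\pr_{t_k}(f^k)/\pr_{t_k}(f^{k+1}).
\end{equation}

Let $\Gamma=\delta_T$ first. Revisions after the announcement do not change the outcome. So on $\{J=k\}$, for $k$ in the first $n$ rounds,
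\[
G_T=\frac{f^k(Y_*)}{\ip{\varrho_{k-1}}{f^k}}\prod_{l<k}\frac{\ip{\varrho_l}{f^l}}{\ip{\varrho_{l-1}}{f^l}} .
\]
If step $l$ belongs to round $m$, then $\pi_m\varrho\leq\varrho_{l-1}\leq\pi_{m-1}\varrho$, with equality on the right on the cell $B^l$. Thus the $l$th factor is at most $1-\epsilon_m\ip\varrho{f^l\mathbf 1_{B^l}}/\ip\varrho{f^l}$, and a full round contributes at most $e^{-\epsilon_mS_m}$. Consequently
\[
G_T\leq\frac{\bar f}{\pi_m}\exp\Big(-\sum_{l<m}\epsilon_lS_l\Big)\qquad\text{on }\{M=m\},\ m\leq n .
\]
By independence, $\E[Z_T\mathbf 1_{\{M=m\}}]=\epsilon_m\pi_{m-1}$. This proves \eqref{e:search} with $C=1$.

For a general clock, the boundedness of $Y$ and $\log Z$ gives
\[
\pr_{t_k}(f)=\Gamma((T/2,T])\,\E[z(Y_*)f(Y_*)|\F_{t_k}]\,(1+r_{k,f}),\qquad 0\leq r_{k,f}\leq C'2^{-k},
\]
with a constant $C'$ independent of $k$ and of the profile $f$. These errors are summable. Hence the multiples \eqref{e:mult} differ from those for $\delta_T$ by uniformly bounded factors. Integrating over $(T/2,T]$ gives \eqref{e:search}.
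\end{proof}

\noindent\textbf{Theorem \ref{t:lower}}
\begin{proof}
Take $\Gamma=\delta_T$, $Z=1$ and $\varrho=\rho_A/|A|$. In round $m$ use cells of diameter at most $\epsilon_m$, and for each cell a tent centered at one of its points. By Proposition \ref{p:mag} we may take $\bar f=|A|$, and $S_m\geq e^{-\epsilon_m}|A|$.

If $\gamma<1$, let $\epsilon_m=\epsilon$. As $n\to\infty$, the sum in \eqref{e:search} has limit at least
\[
\epsilon(1-\epsilon)^\kappa\sum_{m\geq0}\Big((1-\epsilon)^{1+\kappa}\exp(\kappa\epsilon e^{-\epsilon}|A|)\Big)^m .
\]
The ratio of this series is $1-(1-\gamma)\epsilon+O(\epsilon^2)$, so the expression tends to $1/(1-\gamma)$ as $\epsilon\to0$.

If $\gamma\geq1$, let $\epsilon_m=1/(m+1)$. Then $\pi_m=1/(m+1)$ and $\sum_{l<m}\epsilon_lS_l\geq|A|\log m-O(1)$. The $m$th term of \eqref{e:search} is at least a constant times $m^{\gamma-2}$, so the series diverges. Note that this search does not depend on $\kappa$.
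\end{proof}

\noindent\textbf{Theorem \ref{t:main} and Corollary \ref{c:pow}}
\begin{proof}
In an $A$-market, $\zeta$ varies by a factor of at most $L=e^{\Lambda/\delta}$. By \eqref{e:plan}, $c/(\bar cG)$ lies between $L^{-1/\bar p}$ and $L^{1/\bar p}$. Also $|\log Z|\leq|1-1/\bar p|\log L$. For $\kappa=p-1>0$, the quantity $(\CE_p(c)/\bar c)^{-\kappa}$ is therefore comparable to $\EG[ZG^{-\kappa}]$, with constants depending only on $p$, $p_\pm$ and $A$. Moreover, $p<p^*(A)$ is equivalent to $\gamma<1$. So Theorem \ref{t:upper} gives (i) for $p>1$. The case $p\leq1$ follows because $\CE_p$ is nonincreasing in $p$.

For (ii), take the last search in the proof of Theorem \ref{t:lower}, but draw $Y_*$ from the law $\nu$ proportional to $e^{(1-1/\bar p)y/\delta}\rho_A(\dd y)$. Define
\begin{equation}\label{e:market}
\zeta_t:=\E[e^{-Y_*/\delta}|\F_t]\big/\E[e^{-Y_*/\delta}].
\end{equation}
By martingale representation $\dd\zeta=-\theta\zeta\,\dd W$. Localization and Jensen's inequality give $\E\int_0^T\theta_t^2\dd t\leq-2\E[\log\zeta_T]<\infty$. The market with short rate $\beta$, volatility 1 and drift $\beta+\theta$ is complete and has state price density $e^{-\beta t}\zeta_t$.

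Up to a fixed translation, $Y_t$ lies in the convex hull of $A$ and equals $Y_*$ for $t\geq T/2$. Under either hypothesis of (ii) this is an $A$-market. Lemma \ref{l:search} applies with $\varrho=\rho_A/|A|$, so $\EG[ZG^{-\kappa}]\to\infty$ whenever $\gamma\geq1$. By Proposition \ref{p:prof} the tents are plans of threshold tastes, which proves (ii).

For Corollary \ref{c:pow}, use the same construction with $A=\{0,\Delta/2\}$, singleton cells, and the profiles $e^{-y}$ and $e^{y}$. These belong to $u_{p_+}$ and $u_{p_-}$, and on $A$ they are multiples of the two tents. Lemma \ref{l:search} applies to each of the three clocks, and $p^*(A)=1+\coth(\Delta/4)$.
\end{proof}

\noindent\textbf{Theorem \ref{t:law}}
\begin{proof}
Let $\nu$ be the prescribed law of $Y_T$, and let $z(y):=e^{-(1-1/\bar p)y/\delta}$. All power plans have finite cost and utility, since $p_->1$ and $\E[\zeta_T]=1$. Put $\kappa=p-1$, with $p:=p_-$ in case (ii). We first find points $y_1<\dots<y_n$ of $A$, positive masses $\varrho_j$ and admissible profiles $f_j$ whose score, for singleton cells, exceeds $1+1/\kappa$.

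In case (i), $|A|>1+1/\kappa$. Partition $A$ into cells of diameter at most $h$, move the $\rho_A$-mass of each cell to one of its points, and use the tents at these points. Each tent has integral at most $e^h$ against the new measure. So the score is at least $e^{-h}|A|$, which suffices for small $h$.

In case (ii), fix $n>1+1/\kappa$ and choose points of $A$ with consecutive distances at least $d$. Put $s_j=-1+2(j-1)/(n-1)$ and $f_j=e^{s_jy}$, and define the masses by
\[
\log(\varrho_{l+1}/\varrho_l)=-\tfrac12(s_l+s_{l+1})(y_{l+1}-y_l).
\]
Then $\varrho_lf_j(y_l)\leq e^{-d|l-j|/(n-1)}\varrho_jf_j(y_j)$. The score tends to $n$ as $d\to\infty$, so a large $d$ suffices.

Now normalize the masses, and spread $\varrho_j$ over $B_j:=[y_j-h',y_j+h']$ in proportion to $z\nu$. For small $h'$ these cells are disjoint. The score changes by a factor of at most $e^{2h'}$, so the resulting measure $\varrho$ still has score $S>1+1/\kappa$. The probability measure $\nu_1$ proportional to $\varrho/z$ has a bounded density with respect to $\nu$. Hence $\nu=\alpha\nu_1+(1-\alpha)\nu_2$ for some $\alpha\in(0,1)$ and some probability measure $\nu_2$.

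Use the Brownian increment on $[0,T/2]$ to choose between two branches. With probability $1-\alpha$, draw $Y_*$ from $\nu_2$ and reveal it. With probability $\alpha$, run on $[T/2,T]$ the search with law $\nu_1$, cells $B_j$, profiles $f_j$ and $\epsilon_m=1/(m+1)$. The market \eqref{e:market} then has the prescribed law.

The investor starts with the plan of $u_{\bar p}$, and on the second branch she changes to a search policy. On that branch $Y_*$ is bounded, so Lemma \ref{l:search} applies conditionally and $c$ is comparable to $G$. The terms of \eqref{e:search} are at least a constant times $m^{\kappa(S-1)-2}$, and their sum diverges. Thus $\CE_p\to0$ along the search policies. In case (ii), \eqref{e:pratt} extends this uniformly to $\mathfrak U$.
\end{proof}

\noindent\textbf{Corollary \ref{c:att}}
\begin{proof}
The expenditure of a plan is $h\zeta^{-1/p}(1+w^{1/p}\chi^{1/p})$, which is affine in $\chi^{1/p}$. Let $A$ consist of the two points $\frac12\log(1+\chi_\pm^{1/p})$, and let $\kappa=p-1$. Then $|A|-1=(\sqrt R-1)/(\sqrt R+1)$, so $\gamma<1$ is equivalent to $(p-2)\sqrt R<p$.

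Suppose that $\gamma<1$. Using an independent uniform variable outside the filtration, choose $\tilde\chi_t\in\{\chi_-,\chi_+\}$ with $\E[\tilde\chi_t^{1/p}|\F_T]=\chi_t^{1/p}$. Replacing $\chi$ by $\tilde\chi$ changes no costs. Put $Y=\frac12\log(1+\tilde\chi^{1/p})$, and take $Z$ proportional to $\zeta^{1-1/p}e^Y$. Then $\zeta$ times the expenditure equals $X_0Zg(Y)$, where $g(Y)$ is a fixed multiple of $h(1+w^{1/p}\tilde\chi^{1/p})e^{-Y}$. The ratio of the two values of $g$ lies in $[R^{-1/2},R^{1/2}]$, so $g$ is a profile on $A$. Finally, $c_2^{1-p}=h^{1-p}\zeta^{1-1/p}$ is comparable to $ZG^{-\kappa}$, uniformly in $\chi$ and in the policy. Theorem \ref{t:upper} now bounds $V_0$ from below.

Suppose that $\gamma\geq1$. In a Black--Scholes market $\zeta_t^{1-1/p}=e^{at}\mathcal E_t$, with a constant $a$ and an exponential martingale $\mathcal E$ of constant volatility. Absorb $e^{at}$ into the clock and pass to the measure $\mathcal E_T\cdot\PP$, under which the filtration is again generated by a Brownian motion. Run the search on $A$ with singleton cells, $\epsilon_m=1/(m+1)$ and $\nu$ proportional to $e^{-y}\rho_A(\dd y)$.

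Let $\chi$ equal $\chi_-$ until $t_J$, move linearly so as to reach the announced value at $T/2$, and then stay constant. This process is adapted, continuous and nondecreasing. With $Y=\frac12\log(1+\chi^{1/p})$ and $Z$ proportional to $e^Y$, the weights $w=0$ and $w=1$ give the profiles $e^{-y}$ and $e^y$. Every round has score $|A|$. Lemma \ref{l:search} gives $\EG[c_2^{1-p}]\to\infty$ for the original measure and clock, that is, $V_0\to-\infty$.
\end{proof}

\end{document}
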